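# From Effects to Factors: Identifying State Variables Beyond One-Step Control in Generic Deterministic Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored reinforcement learning needs state variables with few parents each, and an agent that sees pixels must find them itself. We ask which variables sparsity identifies when there is no noise and most variables cannot be acted on directly. Consider a smooth deterministic factored MDP observed through an unknown diffeomorphism. Call a variable *exposed* if the actions eventually influence it, or if it influences such a variable or the reward. We assume that exposed variables depend on their own past, and that their mechanisms and the reward's are generic and have non-nested parent sets. The other variables may follow any locally invertible dynamics.

We compare all sufficiently smooth, full-rank Markov abstractions that retain the effects of actions, whatever their dimension. We prove that those with lexicographically smallest in-degrees consist of exactly the exposed variables, up to permutation and coordinatewise maps. This holds infinitesimally at every state with a long enough past, and globally when the dynamics are onto. Under these assumptions a single scalar action, or a reward with no action at all, can identify arbitrarily many interacting factors. Minimizing the number of edges, the usual sparsity objective, provably fails in this setting.

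## 1 Introduction

When each state variable depends on only a few others, an agent can learn a model exponentially faster than it could by ignoring that structure (Kearns and Koller, 1999). High-dimensional observations hide the variables. Before using factored methods on pixels, we therefore need to know which variables experience determines.

Rodriguez-Sanchez, Allen and Konidaris (2025) approach this question through control. Their method, Action-Controllable Factorization (ACF), compares the transition density of each action with that of a no-op. Their theorem covers variables that some action affects in isolation and in one step. They leave open the variables that are controllable only over several steps, or not at all. These are often the majority. An agent holding one end of a rope moves every segment but touches only one, and the wind on the rope is beyond its control.

Other identifiability results reach such variables by differentiating the log-density of independent transition noise (Yao et al., 2022; Lachapelle et al., 2024). A deterministic simulator has no such density. Its only structure is that each mechanism reads few inputs, and it is not obvious that this structure is unique. For instance, delay coordinates can turn all mechanisms but one into copies.

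We show that, generically, the structure is unique if sparsity is measured by the size of the transition tables, as it is in factored RL. The main idea is that a generic mechanism cannot be split. If its output eventually affects the reward or the response to an action, then every exact model contains a single mechanism whose inputs determine all of its inputs.

**Contributions** First, we characterize the sparsest Markov abstractions of generic deterministic factored MDPs with self-loops and non-nested parent sets (Theorem 3.2). They recover every multi-step controllable variable, every variable that influences one of those or the reward, and nothing else. The learner is given neither the graph nor the number of variables. Second, we reduce genericity to one polynomial condition, which almost every small perturbation of an analytic world satisfies (Proposition 3.3). Finally, we show that edge counts, nested parent sets and unexposed variables each defeat identification by sparsity on open sets of worlds (Section 4).

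## 2 Background

**Deterministic Factored MDPs** The state is $s\in\mathbb R^K$. The action $u$ ranges over an open box $A\subseteq\mathbb R^m$ containing the no-op $u=0$. The box may be arbitrarily small, and $m=0$ is allowed. We call the coordinates of $u$ *knobs*. The transition $s'=F(s,u)$ and the reward are
$$s_i'=f_i\big((s,u)_{\mathrm{pa}(i)}\big),\qquad r=f_{\mathrm R}\big((s,u)_{\mathrm{pa}(\mathrm R)}\big).$$
The *mechanisms* $f_i$ are $C^\infty$, and each parent set consists of factors and knobs. The reward may be absent. The graph $G$ has an edge $p\to i$ whenever $p\in\mathrm{pa}(i)$.

**Observations** The agent sees $x=o(s)$, where $o$ is an unknown $C^\infty$ diffeomorphism onto a manifold $X$.

**Model Size** The *profile* of a model is the sequence $(n_d)$, where $n_d$ counts its mechanisms, including the reward, that have exactly $d$ parents. We write $\hat n<n$ if $\hat n_d<n_d$ at the largest $d$ where the two differ. If every variable is discretized into $q$ values, the model's tables have $\sum_d n_dq^d$ rows. A smaller profile thus means smaller tables at all sufficiently fine resolutions.

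## 3 Sparsest Markov Abstractions

Picture a row of connected water tanks with one valve at the left end. Turning the valve changes the first level at once and the others later. A second group of tanks drains into the row. The valve has no effect on them, but their levels alter how the row responds to the valve. A third group stands in the background, connected to neither. We expect a good representation to keep the first two groups, with one coordinate per tank, and to drop the third.

### 3.1 Problem Formulation

**Exposed Factors** A factor is *controllable* if $G$ has a path to it from a knob. It is *exposed* if it has a path, possibly of length zero, to a controllable factor or to a parent of the reward. The remaining factors are *distractors*. Every state parent of an exposed factor is exposed.

Let $E$ be the set of exposed factors. Let $I=E\cup\{\mathrm R\}$, or $I=E$ if there is no reward. We write $n$ for the profile of the parent sets $\mathrm{pa}(i)$, $i\in I$, and $D$ for their largest size.

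**Setting** An encoder $e:X\to\mathbb R^{K'}$ induces latent variables $z=h(s)$, where $h=e\circ o$. Superscripts denote time.

**Definition 3.1** (Markov Abstraction). An encoder of class $C^\rho$ is a *Markov abstraction* if:

1. its derivative has rank $K'$ everywhere;
2. there are functions $g$ and $g_{\mathrm R}$ with $z'=g(z,u)$ and $r=g_{\mathrm R}(z,u)$;
3. along every trajectory, $\partial z^t/\partial(u^0,\dots,u^{t-1})$ and $\partial x^t/\partial(u^0,\dots,u^{t-1})$ have the same kernel.

The last condition says that the encoder discards no first-order effect of the actions. It plays the role of a multi-step inverse model. All three conditions concern observable quantities. Every diffeomorphic encoder satisfies them, and so does the encoder that returns $s_E$.

The learned parents $\widehat{\mathrm{pa}}(j)$ are the arguments in which the partial derivative of $g_j$ is not identically zero. They define the learned profile $\hat n$.

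### 3.2 Identifiability

**Theorem 3.2** (Identifiability of the Exposed Factors). *Let $G$ have $E\neq\emptyset$ and satisfy the following conditions.*

1. *(**Persistence**) Every exposed factor is its own parent.*
2. *(**No nesting**) $\mathrm{pa}(i)\not\subseteq\mathrm{pa}(k)$ for distinct $i,k\in I$.*

*There are integers $N,\rho\ge1$ and a nonzero polynomial $P$, depending only on $G$, with the property below. The arguments of $P$ are the derivatives of orders $1$ to $\rho$ of the mechanisms $f_i$, $i\in I$, along a trajectory of $2N+1$ steps. Suppose a world with graph $G$ also satisfies:*

3. *(**Invertible distractors**) The Jacobian of the distractor mechanisms with respect to the distractors is everywhere invertible.*
4. *(**Variability**) $P\ne0$ for a dense set of initial states and action sequences.*

*Then:*

*(a) Every $C^\rho$ Markov abstraction has $\hat n\ge n$, and $z=s_E$ attains equality.*

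*(b) If $\hat n=n$, then $K'=|E|$. At every state that ends some trajectory of $N$ steps, there is a bijection $\pi:[K']\to E$ such that $\partial h_j/\partial s_i\neq0$ exactly when $i=\pi(j)$.*

*(c) If $\hat n=n$ and $F$ has dense image, then $z_j=h_j(s_{\pi(j)})$ on all of $\mathbb R^K$, for a single bijection $\pi$ and one-dimensional diffeomorphisms $h_j$ onto their images.*

In case (c), the learned graph is therefore the true graph on $I$, up to relabeling. The proof gives $N=(2K)^{O(D)}$. It obtains $\rho$ and $P$ by compactness, without explicit bounds. The next result shows that Condition 4 is typical.

**Proposition 3.3** (Variability Is Generic). *Condition 4 holds for a residual set of mechanisms $(f_i)_{i\in I}$ in the Whitney $C^\infty$ topology. Moreover, for any real-analytic mechanisms $f_i^0$, it holds for*
$$f_i(w)=f_i^0(w)+p_i(w)e^{-|w|^2}$$
*for Lebesgue-almost every tuple of polynomials $p_i$ of degree at most $(\rho+1)(2N+1)$.*

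The theorem also applies to discrete actions with random effects, as used by ACF. One button can replace the knob.

**Corollary 3.4** (One Button and a No-op). *Assume Conditions 1–4, with all factors exposed and $A=(-1,1)$. Let the knob be a parent of factor 1 only, with $\partial f_1/\partial u>0$. Give the agent two actions: a no-op, which sets $u=0$, and a button, which draws a hidden $u$ uniformly from $A$.*

*Consider a $C^\rho$ diffeomorphic encoder under which the transition kernel is a product over the latent variables. Its dynamic Bayesian network, with the action counted as one parent, has profile at least $n$. If equality holds, so do conclusions (b) and (c).*

**Proof Idea** We unroll the world and the learned model into circuits along one trajectory. For generic mechanisms, any identity between the circuits can be differentiated with respect to the Taylor coefficients of a single true mechanism. The result expresses an *arbitrary* function of that mechanism's inputs as a sum of functions of the inputs of learned mechanisms. This is possible only if one learned input tuple determines the true one.

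The unknown encoder contributes an extra term, which we cancel using quantities that both circuits must compute. When the profiles agree, counting pairs off the mechanisms of the two circuits. A monotonicity argument then shows that the pairing respects time. Appendix A contains all proofs.

## 4 Examples and Ablations

**What is identified** The following graphs satisfy Conditions 1 and 2, with all factors exposed.

- *One knob.* Each factor depends on itself and its neighbors in a connected triangle-free graph of minimum degree at least two, such as a grid. One factor also reads the knob.
- *Uncontrollable factors.* A directed ring of three or more factors with self-loops evolves on its own. One of them feeds a further factor, which reads itself and the knob.
- *No actions.* A directed ring of four or more factors with self-loops has a reward that reads two non-adjacent factors.

**Counting edges fails** Mechanism sparsity is usually measured by the number of edges (Lachapelle et al., 2022). Take $K\ge3$ and no reward. Let index $0$ denote the knob, and set
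$$\mathrm{pa}(i)=\{i-1,i,i+2\}\cap\{0,\dots,K\}.$$
This graph satisfies Conditions 1 and 2 and has $3K-2$ edges.

Suppose that $\partial f_i/\partial s_{i-1}>0$ for $i\geq2$, which is a Whitney-open condition. Put $z_j^t=s_K^{t+j-1}$. This variable depends only on $s^t_{K-j+1},\dots,s^t_K$ and has positive derivative in the first of them. Hence $z$ is a diffeomorphic encoding. Since $z_j'=z_{j+1}$ for $j<K$, it has at most $2K<3K-2$ edges. The edge count prefers these entangled coordinates to the true ones.

**Nesting cannot be allowed in general** Take $\mathrm{pa}(1)=\{0,1,2\}$ and $\mathrm{pa}(2)=\{1,2\}$. The same coordinates have in-degrees one and at most three, so their profile is smaller than the true one.

**Keeping distractors does not identify them** By Theorem 3.2, the sparsest abstraction drops the distractors. Requiring an invertible encoder does not recover them either.

**Proposition 4.1.** *Suppose every factor is its own parent and some distractor has a second parent. On a nonempty Whitney-open set of worlds with graph $G$, some diffeomorphic encoder has a strictly smaller profile than the true coordinates $s$.*

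## 5 Related Works

**Factored RL and State Abstraction** When the variables are given, it is known which ones to keep. Zhang et al. (2020) keep the ancestors of the reward. Wang et al. (2022) keep the controllable variables and their ancestors. Our exposed set is the union of these two sets. Our contribution is that sparsity recovers its individual members from entangled observations.

Definition 3.1 adapts ideas from Markov abstractions (Allen et al., 2021) and multi-step inverse models (Lamb et al., 2022). Path conditions for generic control go back to Lin (1974), and delay coordinates to Takens (1981).

**Disentanglement with Noise** Hyvärinen et al. (2019), Yao et al. (2022), Lachapelle et al. (2022, 2024) and ACF use conditionally independent factors with densities. The recent result of Liu et al. (2026) also does, and it requires $2K+1$ sufficiently different actions. These theorems do not apply to deterministic factors. They have explicit variability conditions, and our theorem does not subsume them. The principle of selecting a representation by the sparsity of its dynamics is the one developed by Lachapelle et al.

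**Disentanglement without Noise** Ahuja et al. (2022a) identify latents up to the equivariances of known mechanisms. Ahuja et al. (2022b) use sparse perturbations that reach every latent. Baumgartner et al. (2026) use mechanism sparsity to disentangle the parameters of a dynamical system.

The closest work is by Zhang and Xie (2024), who identify indirectly actuated variables in linear and control-affine systems. They require both the world and the model to be in controllable canonical form. We allow unknown graphs, nonparametric mechanisms and uncontrollable variables.

**Superpositions of Functions** That a generic smooth function cannot be built from smooth functions of fewer variables is a classical theme of Hilbert's thirteenth problem. Lemma A.2 is a formal statement in the tradition of linear superpositions (Vitushkin and Henkin, 1967). Using derivations to exploit algebraic independence is standard in functional transcendence (Ax, 1971). Fefferman (1994) reconstructs generic tanh networks from their outputs. Farhoodi et al. (2019) and Filom et al. (2020) derive differential constraints from a network's topology. In those works the input coordinates are known, whereas here the state is observed only up to diffeomorphism.

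## 6 Conclusion

In generic smooth deterministic worlds with self-loops and non-nested parent sets, the sparsest Markov abstraction recovers exactly the exposed factors. Neither noise nor direct control of each variable is needed.

The result concerns exact models and provides no sample bound or efficient algorithm. Genericity also leaves out special mechanisms, such as linear maps and exactly constant variables. Finite-sample guarantees, nested parent sets and finite state spaces remain open.

## A Theoretical Results

We first prove local identifiability for formal power series, and then pass to functions. Assume Conditions 1 and 2, and set
$$L=3K+1,\qquad \Delta=KL,\qquad M=(2\Delta+1)(K+1),$$
$$B=(M+1)^{D+1},\qquad N=\big(B(2K\Delta+2)+1\big)(4\Delta+2).$$

Every $i\in I$ has a parent other than itself. Indeed, an empty $\mathrm{pa}(\mathrm R)$ would violate Condition 2. An exposed factor with $\mathrm{pa}(i)=\{i\}$ is not controllable, so it has another child in $I$, which also violates Condition 2.

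### A.1 Formal Trajectories

Let $\Bbbk$ be a field of characteristic zero. Let $\mathcal O=\Bbbk[[s^0,u]]$, where $u=(u^0,\dots,u^{2N})$, and let $\mathbb F$ be its fraction field.

**Definition A.1** (Generic Formal Trajectory). Fix $K'\le K$ and learned parent sets. A *formal trajectory* consists of power series $f_{t,i}$, $g_{t,j}$ and $h_t$ without constant terms such that, for $0\le t\le 2N$,
$$s_i^{t+1}=f_{t,i}(w_{t,i}),\qquad z_j^{t+1}=g_{t,j}(\hat w_{t,j}),\qquad r^t=f_{t,\mathrm R}(w_{t,\mathrm R})=g_{t,\mathrm R}(\hat w_{t,\mathrm R}).$$
Here $z^t=h_t(s^t)$, $w_{t,i}=(s^t,u^t)_{\mathrm{pa}(i)}$ and $\hat w_{t,j}=(z^t,u^t)_{\widehat{\mathrm{pa}}(j)}$. At the origin, we require that:

- each $h_t$ has rank $K'$;
- the distractor Jacobians are invertible;
- $\partial z^t/\partial u$ and $\partial s^t/\partial u$ have the same kernel.

The trajectory is *generic* if all coefficients of positive order of all the $f_{t,i}$, $i\in I$, are algebraically independent over $\mathbb Q$.

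Fix a generic formal trajectory. Write $J_t=\partial s^{t+1}/\partial s^t$ and $C_t=\partial s^{t+1}/\partial u^t$. The matrix $J_t$ is block triangular, and its exposed block is invertible at the origin by persistence and genericity. Hence each $(s^t,u)$ is a coordinate system of $\mathcal O$, and each $(z^t,u)$ is part of one. The learned Jacobian $\hat J_t$ is also invertible, because $\hat J_t\,Dh_t=Dh_{t+1}J_t$ has rank $K'$.

**Gates** A *true gate* is a pair $v=(t,i)$ with $i\in I$. It lies in layer $t$, has input tuple $w_v$, and has output $\mathrm{out}(v)=f_v(w_v)$. Its *degree* is the length of $w_v$. The gate $(t-1,p)$ *feeds* $(t,i)$ if $p$ is a factor in $\mathrm{pa}(i)$. *Learned gates* are defined in the same way.

We write $y\preceq w$ if every entry of $y$ is a power series in the entries of $w$. We write $y\asymp w$ if this holds in both directions.

**Perturbations** In characteristic zero, any assignment of values to an algebraically independent set extends to a derivation of the field (Lang, 2002, VIII §5). So for a true gate $v$ and a polynomial $\varphi$ without constant term, there is a derivation $\delta$ of $\Bbbk$ such that, coefficientwise,
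$$\delta f_v=\varphi,\qquad \delta f_{v'}=0\quad\text{for every other true gate }v'.$$
We say that $\delta$ *perturbs $v$ by $\varphi$*. Let it act coefficientwise on $\mathcal O$, and extend it to $\mathbb F$. For any series $g$ and any tuple $y$ without constant terms,
$$\delta\big(g(y)\big)=(\delta g)(y)+\sum_k(\partial_kg)(y)\,\delta y_k.\tag{1}$$
Consequently $\delta w_{v'}=0$ for every true gate $v'$ no later than $v$, and $\delta\,\mathrm{out}(v)=\varphi(w_v)$.

### A.2 Generic Mechanisms Cannot Be Split

**Lemma A.2** (Linear Superpositions). *Let each of the tuples $w,y_1,\dots,y_q$ be part of a coordinate system. Let $c,c_1,\dots,c_q\in\mathbb F$, with $c\neq0$. Suppose that for every polynomial $\varphi$ without constant term there are series $\psi_k$ with*
$$c\,\varphi(w)=\sum_kc_k\,\psi_k(y_k).$$
*Then $w\preceq y_k$ for some $k$.*

*Proof.* Suppose not. Complete $y_k$ to a coordinate system. One of the added coordinates has a partial derivative $X_k$ that kills $y_k$ but not all of $w$. Since $\Bbbk$ is infinite, some linear form $\ell$ in $w$ has $X_k\ell\ne0$ for every $k$.

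We construct linear differential operators $\mathcal L_k$ over $\mathbb F$ that kill $c_j\psi(y_j)$ for all $j\le k$ and all $\psi$. Start with $\mathcal L_0=1$. By the chain rule,
$$\mathcal L_{k-1}\big(c_k\psi(y_k)\big)=\sum_\beta a_\beta\,(\partial^\beta\psi)(y_k)$$
for a finite vector $a$ over $\mathbb F$ that does not depend on $\psi$. Applying $X_k$ replaces $a$ by $X_ka$. The vectors $a,X_ka,X_k^2a,\dots$ are linearly dependent over $\mathbb F$. Hence some monic operator $Q_k=\sum_j\kappa_jX_k^j$ kills the expression. Set $\mathcal L_k=Q_k\mathcal L_{k-1}$.

For any polynomial $\Pi$ over $\mathbb F$ and integer $p\ge 1$,
$$X_k\big(\ell^p\Pi(p)\big)=\ell^p\Big(p\,\frac{X_k\ell}{\ell}\,\Pi(p)+(X_k\Pi)(p)\Big).$$
Thus $\mathcal L_q(c\ell^p)=\ell^p\Pi(p)$ for a polynomial $\Pi$ with leading coefficient $c\prod_k(X_k\ell/\ell)^{\deg Q_k}\ne0$. The hypothesis gives $\Pi(p)=0$ for all $p\ge1$, a contradiction. ∎

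**Lemma A.3** (Relations Between True Gates). *Let $v$ and $v'$ be true gates.*

*(a) If $w_v\preceq w_{v'}$, then $v=v'$.*

*(b) Suppose $v'$ is strictly earlier than $v$, and a nonconstant $y$ satisfies $y\preceq w_v$ and $y\preceq w_{v'}$. Then $v'$ feeds $v$, and $y\preceq\mathrm{out}(v')$.*

*(c) If $v\ne v'$ and $\mathrm{out}(v')\preceq w_v$, then $v'$ feeds $v$.*

*Proof.* Write $v=(t,i)$ and $v'=(t',k)$.

(a) Work in the coordinates $(s^{t'},u)$. Every coordinate on which $w_v$ depends must be an entry of $w_{v'}$. If $t=t'$, Condition 2 gives $i=k$.

Suppose $t\ne t'$. Then $i$ has no knob parent. Take $l\in\mathrm{pa}(i)$ and $q\in\mathrm{pa}(l)$.

- If $q$ is a factor, $\partial s_l^t/\partial s_q^{t'}$ is the $(l,q)$ entry of a product of matrices $J_\tau$, or of its inverse.
- If $q$ is a knob, $\partial s^t_l/\partial u_q^{\min(t,t')}$ is the $(l,q)$ entry of $J_{t-1}\cdots J_{t'+1}C_{t'}$ when $t'<t$, and of $-J_t^{-1}C_t$ when $t'>t$.

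At the origin, each such entry is a rational function of the linear coefficients of true gates. To see that the function is nonzero, set all self-loop coefficients and the coefficient of $q\to l$ in layer $\min(t,t')$ to 1, and the others to 0. By genericity the entry is nonzero, so $q\in\mathrm{pa}(k)$.

Thus $\mathrm{pa}(l)\subseteq\mathrm{pa}(k)$, and hence $l=k$, for every $l\in\mathrm{pa}(i)$. Then $\mathrm{pa}(i)=\{k\}\subseteq\mathrm{pa}(k)$. This gives $i=k$ and $\mathrm{pa}(i)=\{i\}$, which we have excluded.

(b) Write $y=g(w_v)=g'(w_{v'})$. The tuple $w_{v'}$ is a function of $s^t$ and the actions before time $t$, so $g$ involves no knob. Let $p$ be any factor with $\partial_pg\ne0$. Perturbing $(t-1,p)$ gives, by (1),
$$(\partial_pg)(w_v)\,\varphi(w_{t-1,p})=(\delta g')(w_{v'})-(\delta g)(w_v).$$
Lemma A.2 and part (a) give $(t-1,p)=v'$. So $v'$ feeds $v$, and $g$ has no other argument.

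(c) If $v'$ is strictly earlier than $v$, apply (b). Otherwise write $\mathrm{out}(v')=g(w_v)$ and perturb $v'$. This gives $\varphi(w_{v'})=(\delta g)(w_v)$ for every $\varphi$, contradicting (a). ∎

We next construct quantities that both circuits compute and that respond to a given true gate. A *first derivative* of a true gate is an element $\alpha_{v,p}=(\partial_pf_v)(w_v)$, and likewise for a learned gate. The first and second derivatives of the true gates are algebraically independent over $\mathbb Q$, apart from the symmetry of mixed partials, because their constant terms are.

**Lemma A.4** (Probes). *For $i\in I$ and $0\le t\le 2N+1-L$, there is $\lambda_{t,i}\in\mathbb F$ with the following properties.*

1. *It is a rational function over $\mathbb Q$, the same for every $t$, of the rewards and the first derivatives of true gates in layers $t,\dots,t+L-1$.*
2. *It is also a rational function over $\mathbb Q$ of the rewards and the first derivatives of learned gates in those layers.*
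3. *For some $c\neq0$, every perturbation of $(t,i)$ by any $\varphi$ gives $\delta\lambda_{t,i}=c\,\varphi(w_{t,i})$.*

*Proof.* If $i=\mathrm R$, take $r^t$. If $i$ has a path to a parent of the reward, take $r^{t+K}$. Then $c=\partial r^{t+K}/\partial s_i^{t+1}$ is a nonzero polynomial in the $\alpha$'s, since the path can be padded with self-loops.

Otherwise $i$ has a path to a factor $k$ that is reachable from a knob $a$. Consider the $K+1$ vectors
$$b_\tau=\partial s^{t+L}/\partial u_a^\tau\in\mathbb F^K,\qquad t+K\le\tau\le t+2K.$$
Their entries are integer polynomials in the $\alpha$'s. Choose a minimal dependent set of indices $\Theta$, with earliest element $\tau_0$. There is a unique relation
$$\sum_{\tau\in\Theta}\eta_\tau b_\tau=0,\qquad\eta_{\tau_0}=1,\tag{2}$$
and $\eta_\tau\in\mathbb Q(\alpha)$ by Cramer's rule.

The learned responses $\hat b_\tau=Dh_{t+L}\,b_\tau$ also satisfy (2). The $b_\tau$ with $\tau\in\Theta\setminus\{\tau_0\}$ are independent at the origin, by genericity. By the kernel condition, so are the corresponding $\hat b_\tau$. Cramer's rule now gives Property 2 for every $\eta_\tau$.

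Let $\ell\le K$ be the length of a shortest path from $a$ to $k$. Put $t^*=\tau_0+\ell$ and $v^*=(t^*,k)$. Differentiate (2) with respect to the indeterminate $\alpha^*=\alpha_{v^*,k}$:
$$\sum_\tau\frac{\partial\eta_\tau}{\partial\alpha^*}\,b_\tau+\Big(\sum_\tau\eta_\tau\frac{\partial s_k^{t^*}}{\partial u_a^\tau}\Big)J_{t+L-1}\cdots J_{t^*+1}\,\mathbf e_k=0.$$
Here $\mathbf e_k$ is a standard basis vector. Only the action at time $\tau_0$ has reached $k$ by time $t^*$. So the parenthesis has exactly one nonzero term, and the second summand is nonzero. Hence some $\eta_\tau$ depends on $\alpha^*$. Call it $\lambda_{t,i}$. All these choices can be made in the same way for every $t$, which gives Property 1.

By (1), perturbing $(t,i)$ gives $\delta\lambda_{t,i}=c\,\varphi(w_{t,i})$, where
$$c=\sum_v\sum_{p,q}\frac{\partial\lambda_{t,i}}{\partial\alpha_{v,p}}\,(\partial_p\partial_qf_v)(w_v)\,\frac{\partial w_{v,q}}{\partial s_i^{t+1}}.$$
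This is a linear form in the second derivatives, with coefficients in $\mathbb Q(\alpha)$.

For $v=v^*$, the vector $(\partial\lambda_{t,i}/\partial\alpha_{v,p})_p$ is nonzero. So is the vector $(\partial w_{v,q}/\partial s_i^{t+1})_q$, because $i$ has a path to $k$ of length at most $K-1\le t^*-t-1$. The symmetrized product of two nonzero vectors is nonzero. Therefore $c\ne0$. ∎

**Lemma A.5** (Covering). *For each true gate $v=(t,i)$ with $\Delta\le t\le2N-\Delta$, some learned gate $\nu(v)$ within $\Delta$ layers of $v$ satisfies $w_v\preceq\hat w_{\nu(v)}$.*

*Proof.* Let $\mathcal V$ be the $K$-dimensional space of vector fields over $\mathbb F$ that kill all of $u$. The fields $\partial/\partial s_k^{t'}$ form a basis for any $t'$. Each probe defines a linear functional $d\lambda_{t',i}$ on $\mathcal V$.

Consider $q$ probes at times $t',t'+L,\dots,t'+(q-1)L$. Whether their functionals are dependent does not depend on $t'$. Indeed, in the coordinates $(s^{t'},u)$, dependence means the vanishing of one fixed family of rational polynomials in algebraically independent coefficients.

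Take the least $q\le K+1$ for which they are dependent. The first $q-1$ are then independent, so the last lies in their span. This gives
$$d\lambda_{t,i}=\sum_{j=1}^K\kappa_j\,d\lambda_{t-jL,i}\quad\text{on }\mathcal V,\qquad\kappa_j\in\mathbb F.\tag{3}$$

Let $\delta$ perturb $v$ by $\varphi$, and put $t_0=t-\Delta$. Complete $(z^{t_0},u)$ to a coordinate system, and define
$$\hat\delta=\delta-\sum_k(\delta z_k^{t_0})\,\partial/\partial z_k^{t_0}.$$
This derivation kills $z^{t_0}$ and $u$. It obeys (1), with $\hat\delta y_k$ in place of $\delta y_k$.

The difference $\delta-\hat\delta$ lies in $\mathcal V$. Also, $\delta$ kills the earlier probes in (3), since they involve only layers before $t$. Therefore
$$c\,\varphi(w_v)=\hat\delta\lambda_{t,i}-\sum_j\kappa_j\,\hat\delta\lambda_{t-jL,i}.\tag{4}$$

Now apply the chain rule for $\hat\delta$ through the learned circuit, starting at layer $t_0$. By induction, $\hat\delta$ sends every learned output and first derivative in layers $t_0,\dots,t+L-1$ to a finite sum $\sum_kc_k\psi_k(\hat w_{\hat v_k})$. The gates $\hat v_k$ lie in those layers, and only the series $\psi_k$ depend on $\delta$. By Property 2 and the quotient rule, the right side of (4) has the same form. Lemma A.2 applies. ∎

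### A.3 Matching the Two Circuits

Fix a map $\nu$ as in Lemma A.5. Call a learned gate $\hat v$ *matched* if $\hat v=\nu(v)$ for a true gate $v$ of the same degree. The inverse function theorem then gives $w_v\asymp\hat w_{\hat v}$. By Lemma A.3(a), $v$ is the only true gate sent to $\hat v$. We write $v=\mu(\hat v)$, and the map $\mu$ is injective.

The *lag* of a matched gate $\hat v$ is the layer of $\mu(\hat v)$ minus the layer of $\hat v$. It lies in $[-\Delta,\Delta]$.

**Lags cannot increase** Suppose that the learned gate $(t-1,l)$ feeds $(t,j)$, and that both are matched. Then $z_l^t$ is a function of the inputs of $v'=\mu(t-1,l)$, and also of the inputs of $v=\mu(t,j)$. If $v'$ is strictly earlier than $v$, Lemma A.3(b) shows that $v'$ feeds $v$ and $z_l^t\preceq\mathrm{out}(v')$. Otherwise the lag strictly decreases. Since $z_l^t$ has a nonzero linear part, we obtain
$$\mathrm{lag}(t,j)\le\mathrm{lag}(t-1,l),\quad\text{with equality only if }z_l^t\asymp\mathrm{out}\big(\mu(t-1,l)\big).\tag{5}$$

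If every learned gate in layer $t$ is matched, set $\Lambda_t=\sum_{j\in[K']}\mathrm{lag}(t,j)$. Since $\hat J_t$ is invertible, there is a permutation $\sigma$ with $l\in\widehat{\mathrm{pa}}(\sigma(l))$ for all $l$. Summing (5) along $\sigma$ gives $\Lambda_t\le\Lambda_{t-1}$ whenever both are defined. Call a time $t\in[1,2N]$ *steady* if both are defined and they are equal.

**Lemma A.6** (Steady Intervals). *Suppose all times in $[t-\Delta,t+\Delta]$ are steady. Then $\nu$ maps true layer $t$ bijectively onto learned layer $t$, so $\Lambda_t=0$. Moreover, $z_j^t\asymp s^t_{\pi(j)}$ for a bijection $\pi:[K']\to E$, provided $K'=|E|$; the first assertion is also made under this proviso.*

*Proof.* Let $t'$ be steady. Equality holds in (5) along $\sigma$, so
$$z_l^{t'}\asymp\mathrm{out}\big(\mu(t'-1,l)\big)\quad\text{for every }l.\tag{6}$$
Let $\hat v$ lie in layer $t'$. By (6) and Lemma A.3(c), $\mu$ sends the feeders of $\hat v$ to feeders of $\mu(\hat v)$.

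A knob variable is a function of a gate's input tuple only if it is an entry of that tuple. So $\hat v$ and $\mu(\hat v)$ have the same knob entries. Since their degrees agree, they have equally many feeders. Hence $\mu$ is a bijection between their feeders.

For a true gate $v$ in layer $t$, the gate $\nu(v)$ lies at a steady time. By the bijection above, every feeder $v'$ of $v$ satisfies two properties: $\nu(v')$ feeds $\nu(v)$, and their lags agree.

If $p$ is a factor in $\mathrm{pa}(i)$, then $(t-1,p)$ feeds both $(t,i)$ and $(t,p)$. So the lag of $\nu(t,i)$ is constant on each connected component of the undirected graph on $I$. By the definition of exposure, each component contains $\mathrm R$ or a factor with a knob parent.

- A gate with a knob entry has lag zero, because its match has the same entry.
- For the reward, $r^t\preceq w_{\mu(t,\mathrm R)}$. A reward gate feeds nothing, so Lemma A.3(c) gives $\mu(t,\mathrm R)=(t,\mathrm R)$.

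All these lags are therefore zero. Thus $\nu$ injects true layer $t$ into learned layer $t$. It also injects the gates $(t-1,p)$, $p\in E$, into the gates $(t-1,l)$, $l\in[K']$. Both maps are bijections when $K'=|E|$, and (6) gives the last claim. ∎

**Lemma A.7** (Local Identifiability). *Every generic formal trajectory has $\hat n\ge n$. If $\hat n=n$, then $z_j^N\asymp s^N_{\pi(j)}$ for a bijection $\pi:[K']\to E$.*

*Proof.* Let $W$ be an interval of layers. Let $\varepsilon$ count the true gates in $W$ that $\nu$ does not send into $W$, including those on which it is undefined. Let $m_d$ count the unmatched learned gates of degree $d$ in $W$.

A true gate of degree $d$ is sent either to its own match, of degree $d$, or to an unmatched gate of larger degree. Each learned gate receives at most $M$ true gates. Counting the true gates of degree $d$ gives
$$m_d\le|W|(\hat n_d-n_d)+\varepsilon+M\sum_{d'>d}m_{d'}.\tag{7}$$

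*The profiles agree.* Assume $\hat n\le n$, so that no learned degree exceeds $D$. Take $W=[0,2N]$, for which $\varepsilon\le M$. Descend from $d=D$. As long as the profiles agree, (7) gives
$$1+\sum_{d'\ge d}m_{d'}\le(M+1)^{D-d+1}.$$
At a first disagreement we would have $\hat n_d<n_d$, and (7) would give $m_d\le B-(2N+1)<0$. Hence $\hat n=n$ and $K'=|E|$. Also, fewer than $B$ learned gates are unmatched.

*There are long steady intervals.* The fully matched layers form at most $B$ runs. Within a run, the integer $\Lambda_t\in[-K\Delta,K\Delta]$ decreases at most $2K\Delta$ times. So at most $B(2K\Delta+2)$ times are not steady. By the choice of $N$, there are $4\Delta+1$ consecutive steady times strictly before $N$, and as many strictly after $N$. Let $t_1$ and $t_2$ be their midpoints.

*All times between them are steady.* By Lemma A.6, $\nu$ preserves every layer within $\Delta$ of $t_1$ or $t_2$. It therefore maps $W=[t_1,t_2]$ into itself. Now (7) holds with $\varepsilon=0$, and descending induction shows that every learned gate in $W$ is matched.

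Since $\Lambda$ is nonincreasing on $W$ and $\Lambda_{t_1}=\Lambda_{t_2}=0$, every time in $(t_1,t_2]$ is steady. Apply Lemma A.6 at $t=N$. ∎

### A.4 Global Identifiability

*Proof of Theorem 3.2.* Fix $K'\le K$ and learned parent sets with $\hat n\le n$. Add to the language of fields a constant for each coefficient in Definition A.1. Consider the following first-order sentences:

- the axioms for a field of characteristic zero;
- the rank, invertibility and kernel conditions of Definition A.1;
- the coefficientwise equations $h_{t+1}(F_t(s,u))=g_t(h_t(s),u)$, where $F_t=(f_{t,i})_{i\in[K]}$, and their analogues for the reward;
- $Q\neq0$, for every nonzero integer polynomial $Q$ in the coefficients of true gates;
- if $\hat n=n$, the statement that the linear part of $h_N$ does not have the form in (b).

By Lemma A.7, these sentences have no model. By the compactness theorem of first-order logic, a finite subset has none.

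There are finitely many choices of $K'$ and learned parent sets. Let $P$ be the product of all polynomials $Q$ that occur in the resulting finite subsets. Let $\rho\geq1$ bound the orders of all coefficients and equations that occur.

Take a $C^\rho$ Markov abstraction with $\hat n\le n$, and a real trajectory with $P\neq0$. The learned mechanisms are $C^\rho$, because $h$ has local $C^\rho$ sections. Expand $f$, $g$ and $h$ to order $\rho$ around the trajectory, dropping constant terms. These coefficients satisfy every sentence of the first four kinds in the relevant finite subset. Hence $\hat n=n$, and $Dh(s^N)$ has the form in (b).

The abstraction $z=s_E$ has profile at most $n$, so this proves (a).

Among matrices of rank $K'$, those of the form in (b) make up finitely many disjoint closed sets, one for each $\pi$. Condition 4 and continuity now give (b).

If $F$ has dense image, the endpoints of $N$-step trajectories are dense, by induction on the number of steps. So $Dh$ has this form everywhere. The bijection $\pi$ is constant because $\mathbb R^K$ is connected. Each $h_j$ then has a nonvanishing derivative in $s_{\pi(j)}$ and zero derivative in every other coordinate, which proves (c). ∎

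### A.5 Remaining Proofs

*Proof of Proposition 3.3.* Choose a countable dense set of pairs $(s^0,u)$ in which each knob takes distinct values at different times. For each pair, $P\ne0$ is an open condition on the mechanisms. It suffices to show that it is dense.

Suppose each exposed factor takes distinct values at times $0,\dots,t$. Then the input of $f_i$ at time $t$ differs from its earlier inputs. A small bump there makes $s_i^{t+1}$ a new value without altering the past. By induction, we can make the $2N+1$ inputs of each mechanism in $I$ distinct. Further small bumps change the derivatives at those inputs freely while fixing the values. They can therefore make $P\ne0$.

For the second claim, prescribe exposed states and actions in which each coordinate takes distinct values over time. By Hermite interpolation, polynomials of the stated degree realize arbitrary derivatives of orders $0$ to $\rho$ at $2N+1$ distinct points. So some choice of $(p_i)$ makes the prescribed sequence a trajectory with $P\ne0$.

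For this initial state and action sequence, $P$ is a nonzero analytic function of $(p_i)$. It vanishes only on a null set. Outside that set, $P$ is a nonzero analytic function on the connected set $\mathbb R^K\times A^{2N+1}$, so it is nonzero on a dense subset. ∎

*Proof of Corollary 3.4.* Let $g(z,u)=h(F(h^{-1}(z),u))$. After a button press, the next latent state lies on the immersed curve $u\mapsto g(z,u)$.

Suppose two coordinates vary along this curve. Each of their marginals then has a nonzero absolutely continuous part. Their product cannot be carried by a $C^1$ curve in the plane, a contradiction. So exactly one coordinate $j$ varies, and $\partial g_j/\partial u\ne0$. By connectedness, $j$ and the sign of this derivative do not depend on $(z,u)$.

Thus $g_j(z,u)$ is the $(1\pm u)/2$ quantile of the $j$th conditional distribution under the button. Every other $g_k(z,u)$ is the location of a point mass. The action is a parent of $j$ in the network, since the no-op is deterministic. The parent sets of $g$ are therefore contained in those of the network, and Theorem 3.2 applies. ∎

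*Proof of Proposition 4.1.* Let $U$ be the set of uncontrollable factors and $Y\subseteq U$ the set of distractors. Both $U$ and $U\setminus Y$ are closed under taking parents.

Choose distinct $\gamma_i\in(0.5,0.6)$ for $i\in U$. Consider worlds in which every listed dependence is nontrivial and $DF_U$ is everywhere within a sufficiently small constant of $\mathrm{diag}(\gamma)$. They form a nonempty Whitney-open set. In such a world, $F_U$ is a contracting diffeomorphism. At its fixed point $p$, its derivative $J$ has distinct real eigenvalues in $(0.49,0.61)$.

We use the theorem of Sternberg (1957): a $C^\infty$ local diffeomorphism is $C^\infty$ conjugate to its linear part near a fixed point if all eigenvalues have modulus below one and none is a product of two or more eigenvalues. It applies because $0.61^2<0.49$.

We obtain a chart $\Psi$ with $\Psi\circ F_U=J\Psi$ and $D\Psi(p)=\mathrm{Id}$. The formula $\Psi=J^{-q}\,\Psi\circ F_U^q$, for large $q$, extends it to all of $\mathbb R^U$.

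For each eigenvalue $\beta_i$ of the $Y$-block of $J$, let $\psi_i$ be the component of $\Psi$ along the corresponding left eigenvector of $J$. Then $\psi_i\circ F_U=\beta_i\psi_i$. The remaining left eigenvectors span the coordinates of $U\setminus Y$. Hence $H=(s_{U\setminus Y},\psi)$ is a diffeomorphism near $p$.

The map $H$ intertwines $F_U$ with the diffeomorphism $(F_{U\setminus Y},\mathrm{diag}\,\beta)$. Every orbit converges to $p$, so $H$ is an injective local diffeomorphism everywhere. Replacing $s_Y$ by $\psi$ leaves all other mechanisms unchanged and gives each new coordinate one parent. The profile strictly decreases. ∎
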